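# Outage error probability bounds in Bayesian vector parameter estimation: a tiling criterion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the Hölder-type class of lower bounds on the outage error probability, introduced by Routtenberg and Tabrikian, is analyzed for vector parameters. For a scalar parameter, the best bound in the class is exact for every unimodal posterior. In $d$ dimensions, its behavior is shown to depend on the shape of the tolerance region. If a convex region tiles space by translations, the scalar theory carries over. For every other convex region, all the bounds in the class become non-positive once the posterior variance is small enough. For a ball of diameter $h$ and a Gaussian posterior with covariance $\sigma^2\mathbf I$, the breakdown is located exactly as $d\to\infty$, at
$$\frac{h^2}{4d\sigma^2}=1+\frac1{\sqrt2}.$$
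When this ratio lies between one and the threshold, the best bound equals the minimum outage error probability for all large $d$. Above the threshold, no bound in the class is positive.

## I. Introduction

The outage error probability is the probability that the estimation error leaves a given tolerance region. Its minimum is attained by the estimator that maximizes the posterior mass of a sliding window [1], [9]. Since this maximization is often intractable, lower bounds are used instead.

Existing bounds fall into three groups. Those of the Ziv–Zakai family [4], [5], [6] are obtained from hypothesis tests. Information-theoretic bounds [7], [8] combine a divergence with the largest window mass of a reference measure. Routtenberg and Tabrikian [1], [2] applied Hölder's inequality with a weight function whose window mass is *the same at every position*, and showed that this is precisely what makes their bound independent of the estimator.

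On the line, such a weight is periodic. The best periodic weight gives the exact minimum for every unimodal posterior [1, Theorem 3]. According to its abstract, the conference paper [3] extends the approach to vector parameters and finds it tight in a linear Gaussian model.

The scalar argument uses the fact that an interval tiles the line. The most natural vector tolerance region, the Euclidean ball, does not tile space. It does admit an infinite-dimensional family of weights with constant window mass. For which regions, and up to which signal-to-noise ratio (SNR), does the class remain useful?

In this paper, it is shown that the class is informative at every SNR if and only if the convex tolerance region tiles space. The main result concerns the ball in the linear Gaussian model. In high dimension, the class is exact down to outage probabilities of about $e^{-0.086d}$, and beyond this point it gives nothing. To our knowledge, neither the criterion nor the threshold has been reported before.

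The tiling criterion is proved by a reduction to weak tiling, a notion due to Lev and Matolcsi [10]. Its geometric input is a theorem of Kolountzakis, Lev and Matolcsi [11], who used weak tiling similarly for the Delsarte packing bound [12]. The threshold theorems do not depend on these results. Their proofs use Fourier–Bessel series, a classical tool for functions with vanishing ball integrals [14], together with Sonin and Sturm comparison and the saddle-point method. The main difficulty is to decide when such a series dominates the posterior.

Section II formulates the problem, and Section III describes the class of bounds. The tiling criterion is given in Section IV and the threshold in Section V. Examples and conclusions follow in Sections VI and VII. The proofs are collected in the appendices.

## II. Problem statement

Let $\theta\in\mathbb R^d$, $d\ge2$, have posterior probability density function (pdf) $f(\cdot|\mathbf x)$ given an observation $\mathbf x$. The tolerance region $W$ is a compact convex set with the origin in its interior, and $|W|$ is its volume. An outage occurs when $\theta-\hat\theta(\mathbf x)\notin W$. Its smallest probability is
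$$P_{\min}=1-\mathrm E\Big[\max_v\int_{W+v}f(\varphi|\mathbf x)\,d\varphi\Big].$$

The *Gaussian model* is the case where the posterior is $\mathcal N(\bar\theta(\mathbf x),\sigma^2\mathbf I)$. A linear change of variables brings any nondegenerate linear Gaussian model to this form and maps its confidence ellipsoids to balls. If $W$ is the centered ball of diameter $h$, then
$$P_{\min}=\Pr(\chi_d^2>\alpha d),\qquad \alpha\triangleq\frac{h^2}{4d\sigma^2}.\tag{1}$$
The standard normal distribution function is denoted by $\Phi$.

## III. The class of lower bounds for vector parameters

### A. Derivation of the class

A measurable function $g\ge0$ is called *admissible* if
$$\int_{W+v}g(\varphi)\,d\varphi=1\qquad\forall v\in\mathbb R^d.\tag{2}$$
For $p>1$ and $q=p/(p-1)$, define
$$S_q(f,g)=\Big(\int_{\{f>0\}}f^qg^{1-q}\Big)^{1/q},\qquad S_\infty(f,g)=\operatorname*{ess\,sup}_{\{f>0\}}\frac fg .$$
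The second expression corresponds to $p\to1^+$. By Hölder's inequality, $\int_{W+v}f\le S_q(f,g)$ for all $v$. Hence, whenever $g(\mathbf x,\cdot)$ is admissible for almost every $\mathbf x$,
$$P_{\min}\ge 1-\mathrm E\big[S_q\big(f(\cdot|\mathbf x),g(\mathbf x,\cdot)\big)\big].\tag{3}$$

This is the construction of [1, Section III], with the interval replaced by $W$. There, the window mass may be any function $c(\mathbf x)$, which gives the bound $1-\mathrm E^{1/p}[c]\,\mathrm E^{1/q}[c^{1-q}S_q^q]$. By Hölder's inequality this never exceeds (3), so the normalization in (2) loses nothing.

Let $B^{(o)}$ be the supremum of (3) over $1<q\le\infty$ and all admissible weights. The class is called *exact* if $B^{(o)}=P_{\min}$, and *vacuous* if $B^{(o)}\le0$.

Admissibility is preserved by translation and by convolution with a pdf. Since $(a,b)\mapsto a^qb^{1-q}$ is convex, convolving $f$ and $g$ with the same pdf does not increase $S_q$. Thus, in the Gaussian model, $B^{(o)}$ is non-decreasing in $\sigma$. For a ball it depends only on $d$ and $\alpha$, and it is non-increasing in $\alpha$. In particular, valley-filling cannot improve it.

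### B. Example: single coefficient bounds

Consider a ball, the Gaussian model and the constant weight $g=1/|W|$. With $n=d/2$,
$$S_q^{\,p}=\frac{(n\alpha)^n}{\Gamma(n+1)}\,q^{-n/(q-1)}\le\big(e\alpha\, q^{-1/(q-1)}\big)^n .$$
For $\alpha<1$ and $q$ close to one, the right-hand side tends to zero. Therefore,
$$\lim_{d\to\infty}B^{(o)}=\lim_{d\to\infty}P_{\min}=1,\qquad 0<\alpha<1.\tag{4}$$

### C. A necessary condition for a positive bound

If the posterior is concentrated in $W$, a weight can give a positive bound only if it is close to the posterior on $W$. The following estimate holds uniformly in $q$.

**Lemma 1.** Let $f$ be a pdf with finite second moment, and let $g$ be admissible with $S_q(f,g)<1$ for some $1<q\le\infty$. Then
$$\int_W|g-f|\le2\Big[\epsilon\ln\frac e\epsilon+\int_{W^c}\big(C_W+|\varphi|^2\big)f(\varphi)\,d\varphi\Big]^{1/2},$$
where $\epsilon=\int_{W^c}f$ and $C_W=\max_{\varphi\in W}|\varphi|^2+\frac d2\ln2\pi-\ln|W|$.

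*Proof:* Appendix A.

## IV. The tightest bound and tilings

The region $W$ *tiles* if a family of its translates partitions $\mathbb R^d$ up to a null set. By the Venkov–McMullen theorem [13], a convex body that tiles also does so with the translates along some lattice $\Lambda$. Let $\|\varphi\|_W=\inf\{s>0:\varphi\in sW\}$.

**Theorem 1.**

(a) If $W$ tiles along a lattice $\Lambda$, the class contains the bound
$$B_\Lambda=1-\mathrm E\Big[\int_W\max_{l\in\Lambda}f(\varphi+l|\mathbf x)\,d\varphi\Big].\tag{5}$$
This bound is positive if the posterior is positive almost everywhere. It equals $P_{\min}$ if the posterior is a non-increasing function of $\|\varphi-\bar\theta(\mathbf x)\|_W$ for some $\bar\theta(\mathbf x)$.

(b) If $W$ does not tile, there is $\delta(W)>0$ such that the class is vacuous in every model with $\operatorname{tr}\operatorname{Cov}(\theta|\mathbf x)\le\delta(W)$ almost surely.

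In particular, in the Gaussian model, $B^{(o)}>0$ for all $\sigma>0$ if and only if $W$ tiles.

*Proof:* Appendix B.

Part (a) is the direct analogue of the tightest scalar bound of [1]. Part (b) shows that no other choice of admissible weight or exponent can make up for the absence of a tiling.

## V. Properties of the bounds for spherical tolerance regions

In this section, $W$ is a ball and the model is Gaussian. Define
$$\alpha_*\triangleq1+\frac1{\sqrt2}\approx1.707 .$$

### A. Tightness

**Theorem 2.**

(a) In every dimension, the class is exact if $\alpha d\le2\ln2$.

(b) For each $\varepsilon>0$ there is $d_0$ such that the class is exact for all $d\ge d_0$ and $1\le\alpha\le\alpha_*-\varepsilon$.

In both cases, equality in (3) is attained with $q=\infty$ by the normalized Fourier–Bessel series (8).

*Proof:* Appendices C–E.

### B. Breakdown

**Theorem 3.** For each $\varepsilon>0$ there is $d_0$ such that the class is vacuous for all $d\ge d_0$ and $\alpha\ge\alpha_*+\varepsilon$.

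*Proof:* Appendix F.

Together with (4), these theorems give
$$\lim_{d\to\infty}\frac{\max\{B^{(o)},0\}}{P_{\min}}=\begin{cases}1,&0<\alpha<\alpha_*,\\0,&\alpha>\alpha_*.\end{cases}$$

The constant has the following interpretation. Let $\alpha>1$, and slide a unit ball away from the posterior mean. The posterior mass leaves it over a distance of about $\kappa/\sqrt d$, where
$$\kappa^2=\frac{2\alpha-1}{2\alpha(\alpha-1)}.\tag{6}$$
By (2), the weight lying outside the original ball must enter at the same rate. A non-negative weight cannot enter over a distance shorter than about $1/\sqrt d$, and $\kappa=1$ at $\alpha=\alpha_*$. Theorem 2 shows that no other obstruction appears earlier.

## VI. Examples

### A. Example 1

Let $W$ be the Voronoi cell of a lattice, for instance a cube. In the Gaussian model, the largest posterior value on each lattice coset is taken in $W+\bar\theta(\mathbf x)$. Thus (5) equals $P_{\min}$ at every SNR.

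### B. Example 2

Consider planar localization in the Gaussian model, with $W$ a centered regular polygon. For a square or a hexagon, the class is exact at every SNR by Example 1. For any other number of sides, it is vacuous above a finite SNR by Theorem 1.

For a disc, $P_{\min}=e^{-\alpha}$. The class is exact when $P_{\min}\ge1/2$, and vacuous when $P_{\min}$ is small enough.

### C. Example 3

For a ball and fixed $\alpha>1$, the chi-square tail in (1) satisfies
$$P_{\min}=\exp\{-\tfrac d2(\alpha-1-\ln\alpha)+o(d)\}.$$
At $\alpha_*$, which is $2.32$ dB above $\alpha=1$, the exponent is about $0.086$ per dimension. The class reproduces every smaller exponent and no larger one.

Above the threshold, Example 1 applied to the circumscribed cube still gives the positive bound $1-(2\Phi(\sqrt{\alpha d})-1)^d$ for the ball. The weight used there has ball masses that are at most one but are not constant. The breakdown is therefore caused by the equality in (2). Bounds that maximize the window mass, such as those of [7], [8], are not covered by Theorem 3.

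## VII. Conclusion

The Hölder class of outage bounds was studied for vector parameters. It remains informative at arbitrarily high SNR precisely for the convex regions that tile. For balls in high dimension, it passes from exact to vacuous at $\alpha=1+1/\sqrt2$.

Two refinements remain open. For $2\ln2/d<\alpha<1$, only the asymptotic equality (4) was proved. The transition points in a fixed dimension were not determined.

## Appendix A. Proof of Lemma 1

By Jensen's inequality, $S_q<1$ implies $\int f\ln(f/g)<0$. Let $F(\varphi)=\Pr(\varphi\in W+V)$, where $V\sim\mathcal N(0,\mathbf I)$. Then $\int gF=1$ by (2), and $0\le\ln(1/F(\varphi))\le C_W+|\varphi|^2$. A second application of Jensen's inequality, on $W^c$, gives
$$\int_Wf\ln\frac fg\le\int_{W^c}f\ln\frac{gF}f+\int_{W^c}f\ln\frac1F\le\epsilon\ln\frac1\epsilon+\int_{W^c}(C_W+|\varphi|^2)f .$$

Now $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ and $\int_W(g-f)=\epsilon$. Hence $\int_W(\sqrt f-\sqrt g)^2$ is at most the bracket in the lemma. The claim follows from the Cauchy–Schwarz inequality, since $\int_W(\sqrt f+\sqrt g)^2\le4$. ∎

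## Appendix B. Proof of Theorem 1

(a) Fix $\mathbf x$ and let $G=\max_{l\in\Lambda}f(\cdot+l|\mathbf x)$. This function is $\Lambda$-periodic, so $c=\int_{W+v}G$ does not depend on $v$. Thus $G/c$ is admissible and $S_\infty=c$, which gives (5).

If $f>0$ almost everywhere, then $c<\int_W\sum_lf(\cdot+l|\mathbf x)=1$. Under the monotonicity assumption, $G=f$ almost everywhere on $W+\bar\theta(\mathbf x)$. In that case (5) is the outage probability of the estimator $\bar\theta$, and hence equals $P_{\min}$.

(b) The following result is used [11, Theorem 1.4]: *if $A\subset\mathbb R^d$ is a convex body and $1_A*\nu=1_{A^c}$ almost everywhere for a positive locally finite measure $\nu$, then $A$ tiles by translations.*

Suppose that no $\delta(W)$ exists. After translation, there are zero-mean pdfs $f_j$ with second moments tending to zero, and admissible $g_j$ with $S_{q_j}(f_j,g_j)<1$. By Lemma 1, $\int_W|g_j-f_j|\to0$. Hence $g_j1_W$ converges weakly to the unit mass $\delta_0$.

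By (2), the measures $g_j\,d\varphi$ are uniformly bounded on compact sets. A subsequence therefore converges vaguely to a locally finite measure $\mu\ge\delta_0$.

Let $\chi$ be continuous with compact support. Then so is $\chi*1_W$, and $\int(\chi*1_W)g_j=\int\chi$. Passing to the limit shows that $1_{-W}*\mu=1$ almost everywhere. The quoted theorem applies to $A=-W$ and $\nu=\mu-\delta_0$. Thus $W$ tiles, a contradiction. ∎

## Appendix C. Proof of Theorem 2

From here on, $W$ is the unit ball and the posterior $f$ is centered. Radial functions are written in terms of $r=|\varphi|$, and
$$n=\frac d2,\qquad\beta=\frac1\alpha,\qquad\beta_*=\frac1{\alpha_*}=2-\sqrt2,\qquad t=\frac{\sigma^2}2=\frac\beta{4n}.$$

*1) The weight.* Let $j(x)=\Gamma(n)(2/x)^{n-1}J_{n-1}(x)$, which is the spherical average of a plane wave. Let $\lambda_0=0$, let $\lambda_1<\lambda_2<\cdots$ be the positive zeros of $J_n$, and put $\psi_k(r)=j(\lambda_kr)/j(\lambda_k)$. Then
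$$\psi_k''+\frac{d-1}r\psi_k'+\lambda_k^2\psi_k=0,\qquad\psi_k(1)=1,\quad\psi_k'(1)=0 .$$
These radial Neumann eigenfunctions form an orthogonal basis of $L^2([0,1],r^{d-1}dr)$ [15, Ch. XVIII]. Their squared norms are $1/c_k$, where $c_0=d$ and $c_k=2$ for $k\ge1$.

The Fourier transform of $1_W$ vanishes on the spheres of radius $\lambda_k$, $k\ge1$. Hence these $\psi_k$ have zero integral over every unit ball. Moreover, $\mathcal E=\psi_k^2+\psi_k'^2/\lambda_k^2$ satisfies $-2(d-1)\mathcal E/r\le\mathcal E'\le0$, so
$$|\psi_k(r)|\le\max\{1,r^{1-d}\}.\tag{7}$$
Define
$$G(r)=\sum_{k\ge0}a_k\psi_k(r),\qquad a_k=c_k\int_0^1f\psi_k\,r^{d-1}dr.\tag{8}$$

For $k\ge1$, let $Z(r)=r^{n+1}J_{n+1}(\lambda_kr)/J_{n+1}(\lambda_k)$. Then $Z(1)=1$, $Z'(1)=0$ and $(Z'/r)'=-\lambda_k^2r^{d-1}\psi_k$. Two integrations by parts give
$$a_k=-\frac2{\lambda_k^2\sigma^2}\Big[f(1)-\int_0^1f'Z\,dr\Big].\tag{9}$$
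Since $Z''-\frac{d+1}rZ'+\lambda_k^2Z=0$, the function $Z^2+Z'^2/\lambda_k^2$ is non-decreasing. Thus $|Z|\le1$ on $[0,1]$, and $a_k=O(\lambda_k^{-2})$.

It follows that (8) converges in $L^2(W)$ and uniformly away from the origin. Consequently,
$$G=f\ \text{ on }(0,1],\qquad\int_{W+v}G=a_0|W|=1-P_{\min}\quad\forall v.$$
It suffices to prove that $G\ge f$ for $r\ge1$. In that case $g=G/(1-P_{\min})$ is admissible and $S_\infty(f,g)=1-P_{\min}$.

*2) Part (a).* The assumption means that $f(0)\le2f(1)$, so (9) gives $a_k\le0$ for $k\ge1$. By (7), $G(r)\ge G(1)=f(1)\ge f(r)$ for $r\ge1$.

*3) Part (b).* Write $a_k=N_k-T_k$, where
$$N_k=c_k\int_0^\infty f\psi_k\,r^{d-1}dr=\frac{c_ke^{-t\lambda_k^2}}{d\,|W|\,j(\lambda_k)},\qquad T_k=c_k\int_1^\infty f\psi_k\,r^{d-1}dr .$$

Every $T_k$ is non-negative. This is clear for $k=0$. For $k\ge1$, integration by parts gives $T_k=2\lambda_k^{-2}\int_1^\infty\omega y\,dr$, with
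$$\omega=-r^{(d-1)/2}f',\qquad y=-r^{(d-1)/2}\psi_k'.$$
The function $\omega\propto r^{(d+1)/2}e^{-\alpha dr^2/2}$ is positive and decreasing on $[1,\infty)$, because $\alpha\ge1$. The function $y$ satisfies $y(1)=0$, $y'(1)>0$ and $y''+Qy=0$, where $Q=\lambda_k^2-(n^2-\frac14)/r^2$ is increasing.

At a zero $r_i>1$ of $y$, let $y_\pm(x)=|y(r_i\pm x)|$. While both are positive, $(y_+'y_--y_+y_-')'\le0$, so $y_+/y_-$ decreases from one. Thus each arch of $|y|$ lies below the mirror image of the preceding arch. The integrals of $\omega y$ over successive arches alternate in sign and decrease in magnitude, and the first is positive. Hence $T_k\ge0$.

Now put
$$U(r)=|W|\Big(\sum_{k\ge0}N_k\psi_k(r)-f(r)\Big).\tag{10}$$
By (7) and $G(1)=f(1)$, for $r\ge1$,
$$|W|\,(G-f)(r)\ge U(r)-|W|\sum_kT_k=U(r)-U(1).$$
Part (b) is therefore a consequence of the following lemma. ∎

**Lemma 2.** Fix $\beta_1\in(\beta_*,1]$. For all sufficiently large $n$, $U(r)\ge U(1)$ for every $r\ge1$ and $\beta\in[\beta_1,1]$.

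## Appendix D. Proof of Lemma 2

All limits in this appendix are uniform in $\beta\in[\beta_1,1]$.

*1) An integral representation.* As functions of $t$, the two terms in (10) are the Neumann heat kernel of $W$ and the free heat kernel, both with source at the origin. The Laplace transform of the free kernel is $(2\pi)^{-n}(z/r)^{n-1}K_{n-1}(zr)$, where $z=\sqrt s$. The transform of the difference is the regular radial solution of $\Delta y=sy$ that cancels the derivative of this function at $r=1$. Thus, for $0<r<1$ and $c>0$,
$$U(r)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{e^{ts}\,(z/r)^{n-1}}{2^n\Gamma(n+1)}\,I_{n-1}(zr)\,\frac{K_n(z)}{I_n(z)}\,ds .$$

For fixed $n$, the integrand is $O(|z|^ne^{-(2-r)\operatorname{Re}z})$ at infinity, and (10) is entire in $r$. By analyticity, the formula holds for $0<r<2$. The integrand is holomorphic off the half-line $s\le0$. The derivative $U'$ is obtained by replacing $I_{n-1}(zr)$ with $zI_n(zr)$.

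Debye's expansions [16, §10.41(ii), (iii)] and the identity $I_{n-1}=I_n'+nI_n/z$ give
$$I_n(ny)\simeq\frac{e^{n\eta}}{\sqrt{2\pi n}\,(1+y^2)^{1/4}},\qquad\frac{K_n(ny)}{I_n(ny)}\simeq\pi e^{-2n\eta},\qquad\frac{I_{n-1}(ny)}{I_n(ny)}\simeq\frac{1+\sqrt{1+y^2}}y .$$
Here $\eta=\sqrt{1+y^2}+\ln\frac y{1+\sqrt{1+y^2}}$, and the relative errors are $O(1/n)$ uniformly in each sector $|\arg y|\le\pi/2-\delta$.

Set $s=n^2u$ and apply Stirling's formula. For contours in $|\arg u|\le\pi-2\delta$,
$$U(r)=\frac1{2\pi i}\int e^{nH(u)}\,\frac{1+\sqrt{1+r^2u}}{2(1+r^2u)^{1/4}}\,\big(1+O(n^{-1})\big)\frac{du}u,\tag{11}$$
$$U'(r)=\frac{nr}{4\pi i}\int e^{nH(u)}\,\frac{1+O(n^{-1})}{(1+r^2u)^{1/4}}\,du,\tag{12}$$
where
$$H(u)=\frac{\beta u}4+L(r^2u)-2L(u),\qquad L(u)=\sqrt{1+u}-1-\ln\frac{1+\sqrt{1+u}}2 .$$
With $r_0^2=2-\beta\in[1,\sqrt2)$,
$$H(0)=0,\qquad H'(0)=\frac{r^2-r_0^2}4,\qquad H''(0)=\frac{2-r^4}{16}.$$

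*2) Behavior on vertical lines.* Let $1\le r<2$. The identity
$$L'(u)=\frac1{2(1+\sqrt{1+u})}=\int_1^\infty\frac{\sqrt{\tau-1}}{2\pi\tau}\,\frac{d\tau}{\tau+u}$$
gives
$$H'(u)=\frac\beta4-\int_{1/r^2}^\infty\frac{w(\tau)\,d\tau}{\tau+u},\qquad w(\tau)=\frac{2\sqrt{(\tau-1)_+}-\sqrt{r^2\tau-1}}{2\pi\tau}.$$
The density $w$ changes sign once, from negative to positive, at $\tau_0=3/(4-r^2)\ge1$.

Let $D(u)=\int w(\tau)|\tau+u|^{-2}d\tau$. Then $\operatorname{Im}H'(u)=D(u)\operatorname{Im}u$, and $H''=D$ on $(-1/r^2,\infty)$. The factor $|1+u/\tau|^{-2}$ is non-decreasing in $\tau$ if $\operatorname{Re}u\ge0$, and decreasing if $-1/r^2<u<0$. Comparing it with its value at $\tau_0$ yields
$$D(u)\ge\frac{H''(0)}{|1+u/\tau_0|^2}\quad(\operatorname{Re}u\ge0),\qquad D(u)\le\frac{H''(0)}{|1+u/\tau_0|^2}\quad(-r^{-2}<u<0).\tag{13}$$
Since $\partial_y\operatorname{Re}H(x+iy)=-yD(x+iy)$, it follows that for $r^4<2$ and $x\ge0$,
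$$\operatorname{Re}H(x+iy)\le H(x)-\frac{H''(0)}2\ln\Big(1+\frac{y^2}{(1+x)^2}\Big).\tag{14}$$

*3) The range $1\le r\le r'$, for any fixed $r'<2^{1/4}$.* In (11), use the imaginary axis, indented to the right by a semicircle of radius $1/n$. By (14), the part $|u|\ge1$ is exponentially small.

On the remaining part, replace the coefficient of $du/u$ by $\exp\{nH'(0)u+nH''(0)u^2/2\}$. The error is at most $C(n^{-1}+|u|+n|u|^3)e^{-cn|u|^2}$, whose integral against $|du/u|$ is $O(n^{-1/2})$. Evaluating the Gaussian integral gives
$$U(r)=\Phi(\zeta)+O(n^{-1/2}),\qquad\zeta=\zeta(r)=\frac{\sqrt n\,(r^2-r_0^2)}{\sqrt{2-r^4}}.\tag{15}$$

Next suppose that $\zeta\le1$. By (13), $H$ is strictly convex on $[0,\infty)$. Its minimizer $u_0$ on this half-line is bounded, since $H'(u)\ge\beta/4-(1+u)^{-1/2}$. If $\zeta\le0$, then $H'(u_0)=0$. If $0<\zeta\le1$, then $u_0=0$.

Move the contour in (12) to $\operatorname{Re}u=u_0$. This is allowed also for $u_0=0$, because the integrand is bounded there. Laplace's method, with (14) controlling the tails, gives uniformly
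$$U'(r)=\frac{nr\,e^{nH(u_0)}\big(e^{-\max\{\zeta,0\}^2/2}+o(1)\big)}{2\sqrt{2\pi nH''(u_0)}\,(1+r^2u_0)^{1/4}}>0\qquad(\zeta\le1).\tag{16}$$

*4) The range $\sqrt2\le r^2\le12/5$.* Here $H'(0)>0$. Hence $\operatorname{Re}H(u)\le-c|u|$ on a short segment from $0$ to a point $u_1$ with argument $3\pi/4$. Also,
$$\operatorname{Re}H(iy)=-(2-r)\sqrt{y/2}+O(\ln y),$$
so $\operatorname{Re}H(iy)\le-c\sqrt y$ for $y\ge y_1$, with $y_1$ large. By Appendix E, $u_1$ and $iy_1$ can be joined by a path in the open upper half-plane on which $\operatorname{Re}H<0$.

In (11), use these pieces and their complex conjugates, connected by the arc $|u|=1/n$, $|\arg u|\le3\pi/4$. The parts beyond $u_1$ and $\bar u_1$ are exponentially small. On the rest, the substitution $\xi=nu$ and dominated convergence give Hankel's integral,
$$U(r)\to\frac1{2\pi i}\int e^{H'(0)\xi}\,\frac{d\xi}\xi=1 .$$
The same contour works for nearby $(\beta,r)$. By compactness, $U\to1$ uniformly on $r'\le r\le\sqrt{12/5}$, for some $r'<2^{1/4}$.

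*5) The range $r\ge r_1=\sqrt{12/5}$.* The following classical facts are used [15, §§13.42, 13.74, 15.3, 15.8]:

- $|J_{n-1}|\le1$;
- $\lambda_1^2>n(n+2)$ and $\lambda_{k+1}-\lambda_k>\pi$;
- $J_n^2(x)+Y_n^2(x)<2/(\pi\sqrt{x^2-n^2})$ for $x>n$.

They imply $|Y_n(\lambda_k)|\le1$, so the Wronskian identity gives $|J_{n-1}(\lambda_k)|\ge2/(\pi\lambda_k)$. Writing $\lambda_k=n\tau_k$, for $k\ge1$,
$$|W|\,|N_k\psi_k(r)|\le\frac{\pi^2\lambda_k^2}4\,\frac{(\lambda_k/2r)^{n-1}}{\Gamma(n+1)}\,e^{-t\lambda_k^2}\le C\lambda_k\Big[\frac{e\tau_k}{2r_1}\,e^{-\beta\tau_k^2/4}\Big]^n .$$
The bracket is at most $\sqrt{e/(2\beta_*r_1^2)}<0.99$, so the sum over $k\ge1$ is $O(n^2\,0.99^n)$. In addition, $|W|N_0=1$ and $|W|f(r)\le(\alpha e^{1-\alpha r^2})^n\le r^{-2n}$. Thus $U\to1$ uniformly for $r\ge r_1$.

*6) Completion of the proof.* Let $r_+=r_0+O(n^{-1/2})$ solve $\zeta(r_+)=1$. By (16), $U$ increases on $[1,r_+]$. In particular, $U(1)\le U(r_0)=\frac12+o(1)$. For $r\ge r_+$, (15) and Steps 4 and 5 give $U(r)\ge\Phi(1)-o(1)>U(1)$. ∎

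## Appendix E. Existence of the integration path

Let $\mathcal R$ be the rectangle $\beta_*\le\beta\le1$, $\sqrt2\le r^2\le12/5$, with the corner $(\beta,r^2)=(\beta_*,\sqrt2)$ removed. It is shown that, for parameters in $\mathcal R$, the set $\{\operatorname{Im}u>0,\ \operatorname{Re}H<0\}$ is path-connected.

Throughout the rectangle,
$$r^2<4-3\beta/2.\tag{17}$$
The derivative $H'$ extends continuously to the closed upper half-plane and tends to $\beta/4$ at infinity, uniformly in the parameters. It satisfies
$$2uH'(u)=\frac{\beta u}2+1+\sqrt{1+r^2u}-2\sqrt{1+u}.$$

*1) Real points.*

- *The half-line $[-1/r^2,\infty)$.* At the corner, $H'(0)=H''(0)=0$, so (13) gives $H'\ge0$ on $[-1/\sqrt2,\infty)$. For real $u\ge-1/r^2$, $H'(u)$ is strictly increasing in $\beta$ and in $r$. Hence $H'>0$ on $[-1/r^2,\infty)$ for all parameters in $\mathcal R$.
- *The interval $[-1,-1/r^2)$.* Here $\operatorname{Im}H'\ne0$, and $\operatorname{Re}(2uH')=\beta u/2+1-2\sqrt{1+u}$ is strictly decreasing. If $\operatorname{Re}H'(u)=0$ at such a point, then $\operatorname{Re}H'>0$ on $(u,0]$, and so $\operatorname{Re}H(u)<0$.
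- *The half-line $(-\infty,-1)$.* Here $\operatorname{Re}H'$ vanishes only at $u=-2/\beta$. At this point $\operatorname{Im}H'>0$, by (17).

In particular, $H'$ has no real zeros.

*2) Non-real zeros of $H'$.* Suppose that $H'(u)=0$ and $\operatorname{Im}u>0$. It will be shown that $\operatorname{Re}H(u)<0$. Put
$$m=\frac{1+\sqrt{1+u}}2,\qquad M=\frac{1+\sqrt{1+r^2u}}2,\qquad\xi=2-\beta m,\qquad X=\frac{r^2m}M .$$
As functions of $u$, these satisfy $4mH'=X-\xi$ and $M-1=X(m-1)$. It follows that
$$\Pi(\xi)\triangleq\xi^3-(2-\beta)\xi^2-(\beta+r^2)\xi+2r^2=\beta(X-\xi)\big(1+(X+\xi)(m-1)\big).$$
Thus $\xi$ is a non-real root of the real cubic $\Pi$. Such a root is simple, so $u$ is a simple zero of $H'$.

Since $\Pi(0)>0$, and $\Pi(-2)<0$ by (17), the real root of $\Pi$ is $-a$ with $0<a<2$. Vieta's formulas, together with $\Pi(2)=2\beta$ and $\Pi(-a)=0$, give
$$2\operatorname{Re}\xi=2-\beta+a,\qquad|\xi|^2=\frac{2r^2}a,\qquad|2-\xi|^2=\frac{2\beta}{a+2},\qquad r^2=a^2-\frac{\beta a(a+1)}{a+2}.$$
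Because $\xi$ is not real,
$$\frac{2\beta}{a+2}>(2-\operatorname{Re}\xi)^2=\frac{(2-a+\beta)^2}4\ge\beta(2-a),$$
and hence $a>\sqrt2$.

The equation $X=\xi$ reads $M=r^2(2/\xi-1)/\beta$. Substituting the relations above,
$$\operatorname{Re}M=\frac{a(2-a)}{2\beta}+\frac{a^2}{2(a+2)}\le\frac{a(2-a)}{2\beta_*}+\frac{a^2}{2(a+2)}<1 .$$
The last inequality holds because the expression with $\beta_*$ equals one at $a=\sqrt2$, and its derivative is below $-1/\sqrt2+1/2$ for $a\ge\sqrt2$. Consequently $0\le\operatorname{Re}\sqrt{1+r^2u}<1$, which also gives $\operatorname{Re}u<0$.

Now move the parameters $(\beta,r^2)$ along the segment to the corner. The zero is simple, stays bounded and, by Step 1, cannot reach the real axis before the corner. It therefore continues differentiably along the whole segment.

At the corner, $\Pi(\xi)=(\xi+\sqrt2)(\xi-\sqrt2)^2$. Hence $\xi\to\sqrt2$, $u\to0$ and $H(u)\to0$. Along the segment, $H'(u)=0$ gives
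$$d\operatorname{Re}H(u)=\tfrac14\operatorname{Re}u\;d\beta+(\operatorname{Re}M-1)\,d\ln r^2,$$
which is negative in the direction away from the corner. Therefore $\operatorname{Re}H(u)<0$.

*3) Deformation.* This step is the standard deformation argument of critical point theory. By Steps 1 and 2, every point of the closed upper half-plane with $\operatorname{Re}H\ge0$ has a direction $v$ with $\operatorname{Re}(H'v)<0$. At real points, $v$ can be chosen with $\operatorname{Im}v\ge0$. Outside a large disc, $v=-1$ works.

A finite partition of unity then gives a bounded Lipschitz vector field $V$ with the following properties:

- $\operatorname{Im}V\ge0$ on the real axis;
- $\operatorname{Re}(H'V)\le0$ everywhere;
- $\operatorname{Re}(H'V)\le-c<0$ wherever $\operatorname{Re}H\ge0$.

Its forward flow preserves the closed half-plane and does not increase $\operatorname{Re}H$. It carries every compact set into $\{\operatorname{Re}H<0\}$ in finite time.

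Given two points of the open half-plane with $\operatorname{Re}H<0$, apply the flow to the segment between them and attach the trajectories of the two endpoints. This is a path on which $\operatorname{Re}H<0$. A small upward perturbation with fixed endpoints places it in the open half-plane. ∎

## Appendix F. Proof of Theorem 3

By monotonicity in $\alpha$, it suffices to consider a fixed $\beta<\beta_*$. Suppose that, for infinitely many $d$, there is an admissible $g$ with $S_q(f,g)<1$ for some $q$. In Lemma 1, $\epsilon$ is exponentially small, $C_W=O(d\ln d)$, and $\int|\varphi|^4f$ is bounded. Hence $\int_W|g-f|\to0$ along these dimensions.

*1) The mass that must enter the window.* Let $\Psi(v)$ be the mass of $g1_{W^c}$ in a unit ball whose center is at distance $v$ from the origin, averaged over the direction of the center. Then $\Psi\le1$. By (2), uniformly in $v$,
$$\Psi(v)=\Pr\big(|\mathbf z-v\mathbf e_1|>1\big)+o(1),\qquad\mathbf z\sim\mathcal N(0,\beta\mathbf I/d).$$

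Put $v_s=\sqrt{1-\beta}+s/\sqrt d$. For fixed $s$, the variable $\sqrt d\,(|\mathbf z-v_s\mathbf e_1|^2-1)$ is asymptotically normal, with mean $2s\sqrt{1-\beta}$ and variance $2\beta^2+4\beta(1-\beta)$. Therefore
$$\Psi(v_s)\to\Phi(s/\kappa),\qquad\kappa^2=\frac{\beta(2-\beta)}{2(1-\beta)}.\tag{18}$$
This is the constant in (6), and $\kappa<1$ because $\beta<\beta_*$.

*2) The contribution of one shell.* Write $\Psi(v)=\int_{[1,\infty)}\Omega(\rho,v)\,\mu(d\rho)$. Here $\mu\ge0$ is the radial distribution of $g1_{W^c}$, and $\Omega(\rho,v)$ is the fraction of the sphere of radius $\rho$ that lies inside the shifted ball.

Let $0<v<1$. Then $\Omega=0$ for $\rho\ge1+v$. For $1\le\rho<1+v$,
$$\Omega(\rho,v)=C_d\int_c^1(1-\tau^2)^{(d-3)/2}d\tau,\qquad c=c(\rho,v)=\frac{\rho^2+v^2-1}{2\rho v}\ge\frac v2 .$$
Integration by parts gives, uniformly in $\rho$ and for $v$ near $v_0$,
$$\Omega(\rho,v)=C_d\,\frac{(1-c^2)^{(d-1)/2}}{(d-1)\,c}\,\big(1+O(d^{-1})\big).\tag{19}$$

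The factorization $4\rho^2v^2(1-c^2)=(\rho+v+1)(\rho+v-1)(1+\rho-v)(1-\rho+v)$ shows that
$$\partial_\rho\partial_v\ln(1-c^2)=\frac1{(1+\rho-v)^2}-\frac1{(1+\rho+v)^2}+\frac1{(1-\rho+v)^2}-\frac1{(\rho+v-1)^2},$$
which is non-negative for $1\le\rho<1+v$. For fixed $s<s'$, also $c(\rho,v_{s'})/c(\rho,v_s)\to1$ uniformly. Hence the ratio $\Omega(\rho,v_{s'})/\Omega(\rho,v_s)$ is non-decreasing in $\rho\in[1,1+v_s)$, up to a uniform factor $1+o(1)$.

Take $\rho_*=\sqrt{1+v_2^2}$. Then
$$1-c^2(\rho_*,v)=\rho_*^{-2}\Big[1-\frac{(v^2-v_2^2)^2}{4v^2}\Big],$$
so (19) gives $\Omega(\rho_*,v_s)/\Omega(\rho_*,v_2)\to e^{-(s-2)^2/2}$. By the monotonicity of the ratios, for each fixed $b>0$,
$$\Omega(\rho,v_0)\le(1+o(1))\times\begin{cases}e^{b^2/2+2b}\,\Omega(\rho,v_{-b}),&1\le\rho\le\rho_*,\\ e^{-2}\,\Omega(\rho,v_2),&\rho\ge\rho_*.\end{cases}$$

*3) Contradiction.* Integrate the last inequality against $\mu$ and let $d\to\infty$. By (18) and $\Psi\le1$,
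$$\frac12\le e^{b^2/2+2b}\,\Phi(-b/\kappa)+e^{-2}.$$
Since $\kappa<1$, the first term on the right tends to zero as $b\to\infty$. This gives $1/2\le e^{-2}$, which is false. ∎
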